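# Near-Optimal Optical Interconnect Reconfiguration: An Approximation Scheme with a Tight Error Exponent

Claude

*Autonomous unpublished manuscript*

## Abstract

An optical switch carries traffic along one matching at a time and stalls for a delay $\alpha$ whenever the matching changes. Deciding when and how to reconfigure it is NP-hard even when the demands are known. Published worst-case guarantees stand at a factor of $2$ for completion time and $1-1/\mathrm e$ for throughput. For known, divisible demands routed in a single hop, we give a deterministic polynomial-time algorithm with completion time $\mathrm{OPT}+\tilde O(\alpha^{1/3}\mathrm{OPT}^{2/3})$. The error does not depend on the number of ports, and the algorithm also handles hybrid optical/electrical switches. Unless P = NP, the exponent $2/3$ cannot be lowered, already for a purely optical switch. We also obtain a throughput ratio that tends to $1$ as the time window grows relative to $\alpha$, and prediction-free online algorithms for traffic that can wait at its source.

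## 1 Introduction

Optical circuit switches offer data centers high bandwidth at low energy. In return, they connect only a matching of their ports, and changing the matching interrupts service. Hybrid networks pair the optical switch with a slower electrical switch that absorbs the remaining traffic.

Anonymous (2027) studies such a switch when requests must be served on arrival. That work proves an $\Omega(n)$ lower bound on the competitive ratio for $n$ ports and uses predictions to escape it. Its model is adapted from that of Liu et al. (2015), in which a controller receives a demand matrix and plans a sequence of matchings for it. The matrix may come from a predictor, from a known communication pattern, or from the ingress buffers. In each case the controller must turn its knowledge of the traffic into a good schedule. We study this step.

### 1.1 The Crux: Choosing Matchings and Durations Together

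Long-lived matchings need few reconfigurations, but they leave circuits idle once their demand is served. Short-lived matchings keep the circuits busy and lose time to reconfigurations. A single duration for all matchings balances these losses within a factor of $2$, a guarantee that goes back to Choi & Hakimi (1988). To our knowledge, no published algorithm improves this factor by a constant. For maximizing the traffic carried in a fixed window, the best published ratio is $1-1/\mathrm e-\varepsilon$ (Schwartz et al., 2019).

No ratio below $7/6$ is possible for completion time on all instances unless P = NP (Crescenzi et al., 2001). However, this does not exclude near-optimal schedules when the schedule lasts much longer than one reconfiguration. This leads to the question: *how much time must an efficient scheduler lose against the best possible sequence of reconfigurations?*

### 1.2 Contributions

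We determine the exponent of this loss. Throughout, demands are divisible, routing is single-hop, and a reconfiguration stalls the whole optical switch.

The main result is a deterministic polynomial-time algorithm, PACK, with completion time
$$\mathrm{OPT}+O\big(\alpha^{1/3}\,\mathrm{OPT}^{2/3}\log^{2/3}(2+\mathrm{OPT}/\alpha)\big)$$
for every number of ports and every electrical rate up to the optical rate (Theorem 2). It applies to input/output switches. Using the edge-coloring algorithm of Chen et al. (2024), it also applies to switches with bidirectional links.

Conversely, for every $\gamma>0$, an error of $\alpha^{1/3+\gamma}\mathrm{OPT}^{2/3-\gamma}$ is NP-hard to achieve, even on a purely optical input/output switch (Theorem 1).

The method has three further consequences.

- In a window of length $T$, one can carry a $1-\tilde O((\alpha/T)^{1/3})$ fraction of the optimal traffic. A randomized algorithm beats $1-1/\mathrm e$ by an absolute constant for every $T$ (Theorem 3).
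- The completion-time bound extends to parallel optical switches (Corollary 1).
- If traffic may wait $\tilde O(\alpha/\varepsilon^3)$ time at its source, an online algorithm without predictions sends optically a $1-\varepsilon$ fraction of what the best offline bufferless schedule does (Corollary 2).

The last result uses buffering and a different objective, so it does not contradict the $\Omega(n)$ bound above.

### 1.3 Challenge

The usual lower bounds on OPT examine one port at a time. They miss the fact that all ports must share the same durations. We use a linear program that decides how many matchings of each duration to run and how each demand is packed into them.

Rounding this program raises two difficulties. First, a large demand occupies many matchings, so a single rounding decision can have a large effect. We show that large demands can be cut in advance into bounded items, although an optimal schedule does not respect the cuts (Lemma 1). Second, the rounding error must be small at every port and, for bidirectional links, on every odd set of ports. We achieve this by relaxing constraints one port at a time (Lemma 2).

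About $1/\varepsilon$ distinct durations, each at most about $\alpha/\varepsilon$, then suffice. The total error is $\varepsilon\,\mathrm{OPT}+\tilde O(\alpha/\varepsilon^2)$, and balancing the two terms gives the exponent $2/3$.

## 2 Model

The ports are the vertices of a simple graph $G=(V,E)$. Each pair $e\in E$ has a rational demand $d_e>0$, measured in time at the optical rate. A bipartite $G$ describes an input/output switch, and a general $G$ describes bidirectional links. The reconfiguration delay is $\alpha>0$. The electrical switch has rate $\rho\in[0,1]$ per port, and $\rho=0$ means that it is absent.

A *schedule* is a sequence of *slots* $(M_i,t_i)$, where $M_i$ is a matching and $t_i>0$ is a duration. Its *length* is $\sum_i(t_i+\alpha)$. The *coverage* of a pair $e$ is $\sum_{i:e\in M_i}t_i$, and its *residual* is $r_e=\max\{0,\,d_e-\text{coverage}\}$. The schedule *carries* $\sum_e(d_e-r_e)$ traffic. It *completes by time* $T$ if

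1. its length is at most $T$, and
2. $\sum_{e\ni v}r_e\le\rho T$ for every port $v$.

OPT is the smallest completion time of any schedule. In the proofs we rescale time so that $\alpha=1$.

**Matching Polytope.** A nonnegative vector $z$ on the edges of a multigraph $(V,F)$ is *$y$-feasible* if
$$z(\delta(v))\le y\quad(v\in V),\qquad z(F[U])\le y\,\frac{|U|-1}{2}\quad(U\subseteq V,\ |U|\ge3\text{ odd}).$$
Here $\delta(v)$ is the set of edges at $v$, and $F[U]$ is the set of edges inside $U$. Since $|U|/2\le\frac32\cdot\frac{|U|-1}2$, a vector with all degrees at most $D$ is $\frac32D$-feasible. We use three known results.

- **(F1)** A vector is $y$-feasible if and only if it is a nonnegative combination of matchings with total coefficient at most $y$ (Edmonds, 1965). The inequalities can be separated in polynomial time (Padberg & Rao, 1982). Hence optimal vertices of the programs below, and decompositions into at most $|F|+1$ matchings, can be computed in polynomial time (Grötschel et al., 1988).
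- **(F2)** For every integral $c$, the dual of $\max\{c\cdot z: z\text{ is 1-feasible}\}$ has an optimal solution whose odd sets with positive multiplier form a laminar family (Cunningham & Marsh, 1978).
- **(F3)** If an integral $z$ is $y$-feasible, the multigraph with multiplicities $z$ can be partitioned into at most $y+1$ matchings, in time polynomial in its size. For bipartite graphs this follows from König's theorem. In general it is the algorithmic Goldberg–Seymour theorem (Chen et al., 2024, Theorem 1.1).

**The Zero-Delay Schedule.** Let $T_0$ be the least $T$ for which $d\le z+r$, where $z$ is $T$-feasible, $r\ge0$, and $r(\delta(v))\le\rho T$ for all $v$. By (F1), $T_0\le\mathrm{OPT}$. Decomposing $z$ gives the *zero-delay schedule*, which completes by time $T_0+(|E|+1)\alpha$. Note that every demand is at most $2T_0$.

## 3 A Lower Bound on the Additive Error

We first show how much error is unavoidable. The proof is in Appendix A.1.

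**Theorem 1 (Hardness).** *Fix $\gamma\in(0,2/3)$. Given a bipartite instance with integer demands, $\alpha=1$ and $\rho=0$, and an integer $T$, it is NP-hard to distinguish $\mathrm{OPT}\le T$ from $\mathrm{OPT}>T+T^{2/3-\gamma}$. This holds even when all numbers are polynomially bounded.*

The reduction uses about $q$ classes of durations, about $q$ slots per class, and slots of duration about $q$. Thus $T\approx q^3$. Some ports have so many pairs that they force nearly all the durations. The other ports must solve a hard number problem once in each class. Each failure wastes a whole slot, so an unsolvable problem costs about $q^2\approx T^{2/3}$.

## 4 A Polynomial-Time Relaxation

This section builds the linear program that PACK rounds. Let $\varepsilon=2^{-\lambda}$ for an integer $\lambda\ge1$. Let $L$ be the power of two with $\lambda/\varepsilon\le L<2\lambda/\varepsilon$. Then $L\ge2$ and $\log_2L\le2\lambda$.

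**Sizes.** The set $S$ consists of the multiples of $\varepsilon$ in $(0,1]$ and, for each integer $0\le h<\log_2L$, the multiples of $\varepsilon2^h$ in $(2^h,2^{h+1}]$. For $t\in(0,L]$, let $\bar t$ be the smallest element of $S$ that is at least $t$. Then
$$\bar t+1\le(1+\varepsilon)(t+1).\tag{1}$$
We have $|S|\le(1+2\lambda)/\varepsilon$. The sum of $1/s$ is at most $(1+\lambda)/\varepsilon$ over the sizes $s\le1$, and at most $2/\varepsilon$ over the others. Hence
$$\sum_{s\in S}\frac{s+1}{s}\le\frac{7\lambda}{\varepsilon}.\tag{2}$$

**Items and Patterns.** Split each pair $e$ into $p_e=\lceil d_e/L\rceil$ parallel *items*, each with demand $d_e/p_e\le L$. If $p_e\ge2$, this demand exceeds $L/2$. Let $F$ be the set of items, viewed as edges of a multigraph on $V$.

A *pattern* for an item $f$ is a multiset $P$ of sizes from $S$, called *pieces*. We write $P(s)$ for the multiplicity of $s$ and $|P|=\sum_s sP(s)$. A pattern must satisfy
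$$|P|\le2L,\qquad r(f,P):=\max\{0,\,d_f-|P|\}\le\rho L/\varepsilon.$$

**The Program.** The variable $x_{f,P}\ge0$ selects pattern $P$ for item $f$. The variable $y_s\ge0$ counts the slots of duration $s$. Write $z^s_f=\sum_PP(s)\,x_{f,P}$. The program LP minimizes $T$ subject to
$$\sum_Px_{f,P}=1\qquad(f\in F),\tag{3}$$
$$z^s\text{ is }y_s\text{-feasible}\qquad(s\in S),\tag{4}$$
$$\sum_{f\ni v}\sum_Pr(f,P)\,x_{f,P}\le\rho T\qquad(v\in V),\tag{5}$$
$$\sum_sy_s(s+1)\le T.\tag{6}$$

Patterns correspond to paths from $0$ in the acyclic graph on the multiples of $\varepsilon$ in $[0,2L]$, with one arc for each step of a length in $S$. The arcs of a path determine $P$, and its endpoint determines $r(f,P)$. We may therefore replace each $x_{f,\cdot}$ by a unit flow. By (F1) and path decomposition, we obtain an optimal solution with polynomial support in time polynomial in the input size, $|F|$ and $1/\varepsilon$.

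**Lemma 1 (Relaxation).** *The value of LP is at most $(1+20\varepsilon)\mathrm{OPT}$.*

*Proof.* Take a schedule that completes by time $T^*=\mathrm{OPT}$. We construct a random pattern for each item and let $x$ be its distribution.

*Step 1: shorten the slots.* Split each slot of duration $t$ into $\lceil2t/L\rceil$ equal slots. This adds at most $2T^*/L\le2\varepsilon T^*$ reconfigurations. Now every $t_i\le L/2$. Set $\pi_i=2t_i/L\le1$.

*Step 2: prepare a divisible replacement for each slot.* Let $u=\lceil t_i\rceil+1\le L$ and $h=\lfloor\log_2u\rfloor$. The *kit* of slot $i$ is the multiset
$$K_i=\{1,2,4,\dots,2^{h-1},\ u-2^h+1\}.$$
Its subset sums are all the integers from $0$ to $u$. So whenever $b+b'\le t_i$, the kit splits into two parts with sums $\lceil b\rceil\ge b$ and $u-\lceil b\rceil\ge b'$. The kit has at most $3\lambda$ elements, with sum at most $t_i+2$. By (1),
$$\sum_{\kappa\in K_i}(\bar\kappa+1)\le(1+\varepsilon)(t_i+1+4\lambda).\tag{7}$$

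*Step 3: distribute the slots among the items.* Represent a pair $e$ by a circle of circumference $d_e$. Partition the circle into one arc of length $r_e$ and, for each slot $i$ containing $e$, one arc of length at most $t_i$. If $p_e\ge2$, cut the circle at $p_e$ equally spaced points, rotated uniformly at random. The sectors are the items. If $p_e=1$, the whole circle is the item.

Consecutive cuts are more than $L/2$ apart. The arc of slot $i$ is therefore cut at most once, and with probability at most $\pi_i$. *Mark* $(e,i)$ whenever this arc is cut. Use additional randomness to raise the probability of a mark to exactly $\pi_i$. Then assign pieces as follows.

- If $(e,i)$ is unmarked, give one piece $\bar t_i$ to the item containing the arc.
- If it is marked and uncut, give that item the whole kit $K_i$.
- If it is cut, divide $K_i$ between the two items so that each part covers that item's share of the arc.

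Kit elements are rounded up to $S$. In every outcome, the residuals of the items of $e$ sum to at most $r_e$.

Let $\mu_{i,s}$ be $\pi_i$ times the multiplicity of $s$ in the rounded kit $K_i$, plus $1-\pi_i$ if $\bar t_i=s$. Every pair $e\in M_i$ receives in expectation exactly $\mu_{i,s}$ pieces of size $s$ from slot $i$. Since $M_i$ is a matching, (4) holds with $y_s=\sum_i\mu_{i,s}$. By (1) and (7),
$$\sum_sy_s(s+1)\le(1+\varepsilon)\sum_i(t_i+1+4\lambda\pi_i)\le(1+\varepsilon)(1+2\varepsilon+8\varepsilon)T^*\le(1+16\varepsilon)T^*.$$

*Step 4: remove large residuals.* In every outcome, the residuals at a port sum to at most $\rho T^*$. So at most $\varepsilon T^*/L$ items at that port have residual greater than $\rho L/\varepsilon$, and none do if $\rho=0$. Give each such item an extra piece $L$, which covers it entirely. The added pieces form a $\frac32\varepsilon T^*/L$-feasible vector. Raising $y_L$ by this amount increases the left side of (6) by at most $3\varepsilon T^*$.

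*Step 5: discard excess pieces.* While an item holds pieces of total size greater than $2L$, remove one. The total stays above $L$, so the item remains covered.

Each item now holds a pattern, and (3)–(6) hold with $T=(1+20\varepsilon)T^*$. ∎

## 5 An Approximation Scheme

PACK (Algorithm 1) solves LP, chooses one pattern per item, and schedules the pieces of each size by edge coloring.

During the rounding, $y$ and $T$ stay fixed. A variable is *live* until it is deleted. An item is *floating* if it has at least two live variables, and those variables are also called floating.

Each port $v$ has a *resource* $(v,s)$ for every $s\in S$. If $\rho>0$, it also has an electrical resource $(v,\mathrm{el})$. For each end $v$ of $f$, the variable $x_{f,P}$ has *weight* $sP(s)$ on $(v,s)$ and weight $\varepsilon\,r(f,P)/\rho$ on $(v,\mathrm{el})$. Its total weight over all resources is at most $2(2L+L)=6L$.

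All resources start *open*. *Closing* $(v,\mathrm{el})$ drops constraint (5) for $v$. Closing $(v,s)$ records the items currently floating at $v$ in a set $D_{v,s}$, which is empty until then. Let $F_s$ be the set of items $uv$ that lie in neither $D_{u,s}$ nor $D_{v,s}$. The *current polytope* consists of the nonnegative assignments to the live variables that satisfy (3), the remaining constraints (5), and, for all $s\in S$,
$$z^s(\delta(v)\setminus D_{v,s})\le y_s\qquad(v\in V),\tag{8}$$
$$z^s(F_s[U])\le y_s\frac{|U|-1}{2}\qquad(|U|\ge3\text{ odd}).\tag{9}$$

> **Algorithm 1** PACK
>
> **Input:** demands $d$, rate $\rho$, accuracy $\varepsilon=2^{-\lambda}$
>
> 1. If $T_0\ge(|E|+1)/\varepsilon$, return the zero-delay schedule.
> 2. Solve LP. Fix $y$ and $T$, and delete the variables outside the support of $x$.
> 3. Repeat:
>    - Find a vertex of the current polytope that minimizes $\sum_{f,P}r(f,P)x_{f,P}$, and delete its zero variables.
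>    - If no item is floating, leave the loop.
>    - Close an open resource on which the floating variables have total weight at most $36L$.
> 4. For each $s\in S$, partition the pieces of size $s$ into matchings using (F3). Run each matching for duration $s$.

**Theorem 2 (Approximation).** *For every instance of the model and every $\varepsilon\in(0,1/2]$, a schedule with completion time at most*
$$(1+\varepsilon)\mathrm{OPT}+O\big(\alpha\,\varepsilon^{-2}\log^2(1/\varepsilon)\big)$$
*can be computed deterministically in time polynomial in the input size and $1/\varepsilon$. A schedule with completion time at most*
$$\mathrm{OPT}+O\big(\alpha^{1/3}\mathrm{OPT}^{2/3}\log^{2/3}(2+\mathrm{OPT}/\alpha)\big)$$
*can be computed deterministically in polynomial time. The hidden constants are absolute.*

The proof rests on the following lemma.

**Lemma 2 (Rounding).** *Line 3 runs in polynomial time and selects one pattern per item such that:*

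1. *for each $s$, the numbers of pieces of size $s$ form a $(y_s+108L/s)$-feasible vector;*
2. *the residuals at each port sum to at most $\rho(T+36L/\varepsilon)$;*
3. *the total residual is at most that of the initial fractional solution.*

To count the tight odd-set constraints we use a standard consequence of (F2), proved in Appendix A.2.

**Lemma 3.** *Let $z$ be $y$-feasible on a multigraph $(V,F')$, with $y>0$. There is a laminar family $\mathcal L$ of odd sets such that the row of every tight odd-set inequality lies in the span of the rows of $\mathcal L$, the degree rows, and the unit vectors of the edges $f$ with $z_f=0$.*

*Proof of Lemma 2.* Closing a resource only relaxes constraints. The previous point therefore stays feasible and the objective never increases, which gives claim 3. The constraints (8) imply the degree inequalities of $(V,F_s)$, so (F1) provides a separation algorithm. Each iteration but the last closes one of at most $|V|(|S|+1)$ resources. It remains to show that a suitable resource exists, and to prove claims 1 and 2.

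*A suitable resource exists.* Suppose that, after the deletions, there are $N>0$ floating variables and $K$ open resources. The point is a vertex and all live variables are positive. Hence the tight rows among (3), (5), (8) and (9), restricted to the floating variables, have rank $N$. We now bound this rank.

The rows (3) contribute at most $N/2$. The rows (5) contribute at most one for each open electrical resource.

Fix $s$, and let $O_s$ be the set of ports $v$ with $(v,s)$ open. If $y_s=0$, no live pattern contains $s$, and all rows for $s$ vanish. So assume $y_s>0$. An item that floats now has floated throughout, so it belongs to $D_{v,s}$ for each of its ends $v\notin O_s$. Therefore the rows (8) for $v\notin O_s$ vanish on the floating variables, and the rows (8) contribute at most $|O_s|$. Moreover, every floating item of $F_s$ has both ends in $O_s$.

Apply Lemma 3 to $z^s$ on $(V,F_s)$, and rewrite the resulting rows in the variables $x$.

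- If $z^s_f=0$, no live pattern of $f$ contains $s$, so the unit vector of $f$ vanishes.
- Only the degree rows of ports in $O_s$ can be nonzero on the floating variables.
- On the floating variables, the row of $U\in\mathcal L$ depends only on $U\cap O_s$, and it vanishes unless $|U\cap O_s|\ge2$. These intersections form a laminar family on $O_s$. Such a family has at most $|O_s|$ distinct sets of size at least two.

Thus the tight rows (9) contribute at most $2|O_s|$.

Altogether $N\le N/2+3K$, so $N\le6K$, and in particular $K>0$. The floating variables have total weight at most $6LN\le36LK$. Some open resource therefore has weight at most $36L$.

*Claim 1.* The final patterns of the items in $D_{v,s}$ were live when $(v,s)$ was closed. Together they contain at most $36L/s$ pieces of size $s$. By (8), port $v$ has at most $y_s+36L/s$ such pieces. By (9), an odd set $U$ contains at most
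$$y_s\frac{|U|-1}{2}+\frac{36L}{s}|U|\le\Big(y_s+\frac{108L}{s}\Big)\frac{|U|-1}{2}$$
such pieces.

*Claim 2.* If $\rho=0$, all residuals vanish. If $(v,\mathrm{el})$ is never closed, (5) holds at the end. Otherwise, consider the moment it is closed. The non-floating items at $v$ have total residual at most $\rho T$, and their patterns never change again. The floating items eventually contribute at most $36\rho L/\varepsilon$. ∎

*Proof of Theorem 2.* If PACK stops at line 1, its completion time is at most $(1+\varepsilon)T_0\le(1+\varepsilon)\mathrm{OPT}$. Otherwise every demand is less than $2(|E|+1)/\varepsilon$. The numbers of items and pieces, and hence the running time, are then polynomial in the input size and $1/\varepsilon$.

By Lemma 2 and (F3), size $s$ uses at most $y_s+108L/s+1\le y_s+109L/s$ slots. By (6) and (2), the length of the schedule is at most
$$T+109L\sum_s\frac{s+1}{s}\le T+\frac{1526\lambda^2}{\varepsilon^2}.$$
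The residual of a pair is at most the sum of the residuals of its items. By claim 2, the electrical switch finishes by time $T+72\lambda/\varepsilon^2$. Lemma 1 now bounds the completion time by
$$(1+20\varepsilon)\mathrm{OPT}+1526\lambda^2/\varepsilon^2.\tag{10}$$
Rescaling $\varepsilon$ proves the first statement.

For the second statement, return the best of the empty schedule, the zero-delay schedule, and the outputs of PACK for all $\lambda\ge1$ with $2^\lambda\le2(|E|+1)$. If $\mathrm{OPT}\le1$, the empty schedule is optimal. If $\mathrm{OPT}\ge(|E|+1)^{3/2}$, the zero-delay schedule has error at most $\mathrm{OPT}^{2/3}$. Otherwise, one of the tested values of $\varepsilon$ is within a factor of two of
$$\min\Big\{\tfrac12,\ \big(\log_2^2(2+\mathrm{OPT})/\mathrm{OPT}\big)^{1/3}\Big\},$$
and (10) gives the claim. ∎

## 6 Applications

The proofs for this section are in Appendices A.3 and A.4.

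**Throughput.** Here the goal is to carry as much traffic as possible with a schedule of length at most $T$. The remainder is left to the electrical switch, whose capacity plays no role.

**Theorem 3 (Throughput).** *For $T>\alpha$, a deterministic polynomial-time algorithm carries at least a fraction*
$$1-O\big((\alpha/T)^{1/3}\log^{2/3}(2+T/\alpha)\big)$$
*of the optimum. Moreover, there is an absolute constant $c>0$ such that, for every $T$, a randomized polynomial-time algorithm carries at least a fraction $1-1/\mathrm e+c$ of the optimum in expectation.*

**Parallel Switches.** Suppose that every port is attached to $h$ optical switches that reconfigure independently, and that $\rho=0$ (Liang et al., 2026).

**Corollary 1.** *The second bound of Theorem 2 holds for the completion time on $h$ parallel switches, with running time polynomial in the input size and $h$.*

**Online Traffic.** Now traffic arrives over time and may wait at its source port. The algorithm learns of it on arrival. As usual in competitive analysis, computation time is not counted as waiting time. For $\varepsilon\in(0,1/2]$ and $\Phi\ge0$, set
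$$H=C\big(\Phi/\varepsilon+\alpha\,\varepsilon^{-3}\log^2(1/\varepsilon)\big),$$
where $C$ is a sufficiently large absolute constant.

**Corollary 2.** *There are deterministic online algorithms, using no predictions and running in polynomial time per batch, with the following guarantees.*

1. *Suppose the electrical switch accepts all traffic that is not sent optically. Given $\Phi$, the first algorithm holds traffic for at most $2H$ time. It sends optically at least a $1-\varepsilon$ fraction of what any offline scheduler can send optically with waiting times at most $\Phi$. The case $\Phi=0$ is the bufferless benchmark.*
2. *Suppose the electrical rate is $\rho$ and some offline scheduler delivers all traffic with latency at most $\Phi$. On a switch whose links and reconfigurations are $1+\varepsilon$ times faster, the second algorithm has maximum latency at most $2H$, without knowing $\Phi$.*

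## 7 Related Work

**Scheduling with Reconfiguration Delay.** The case $\rho=0$ on bipartite graphs is known as preemptive bipartite scheduling. It arose in satellite switching (Gopal & Wong, 1985). Ratio $2$ is achieved by Choi & Hakimi (1988), Crescenzi et al. (2001) and Li & Hamdi (2003). For integer demands and an integer delay $\alpha$, Afrati et al. (2005) obtain $2-1/(\alpha+1)$. Towles & Dally (2003) study worst-case trade-offs between speedup and the number of configurations. Liu et al. (2015) and Liang et al. (2026) give practical schedulers for hybrid and parallel switches. Bojja Venkatakrishnan et al. (2016) treat throughput as submodular maximization, and Schwartz et al. (2019) obtain $1-1/\mathrm e-\varepsilon$ for all instances. For short windows, the second part of Theorem 3 uses the rounding of Schwartz et al.

**Online Reconfiguration.** Anonymous (2027) considers bufferless requests with a fixed cost per reconfiguration. Dinitz & Moseley (2020) and Kulkarni et al. (2021) bound total latency with speed $2+\varepsilon$, without a stall between matchings. Schwartz et al. (2019) reduce online throughput to the offline problem by batching. Their benchmark may hold traffic until a common deadline, so their result and Corollary 2 are incomparable. Batching is standard, and the new ingredient in Corollary 2 is the polynomial-time offline guarantee.

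**Rounding and Hardness Techniques.** Pattern programs with rounded sizes come from bin packing, where Karmarkar & Karp (1982) achieve an additive error polylogarithmic in OPT. Theorem 1 rules out such a bound here unless P = NP. Lemma 2 builds on the argument of Beck & Fiala (1981) and Karp et al. (1987), and on iterative relaxation with laminar families (Singh & Lau, 2007). Progression-free sets have been used before to keep parts of a numerical reduction apart, for example by Abboud et al. (2014).

## 8 Conclusions

For known, divisible, single-hop demands, the additive error achievable in polynomial time has exponent exactly $2/3$, unless P = NP. The approximation ratio therefore tends to one as schedules become long relative to the reconfiguration delay, whatever the number of ports. The constants in the analysis are large, and we have not evaluated PACK experimentally. Three questions remain open: whether the logarithmic factor can be removed, whether the exponent in Theorem 3 is tight, and whether similar guarantees hold with multi-hop routing.

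## A Deferred Proofs

### A.1 Proof of Theorem 1

**The source problem.** In PAIRING, we are given positive integers $a_1,\dots,a_{2N}$ and $c_1,\dots,c_N$ with $\sum_ia_i=\sum_lc_l$. We must decide whether the $a_i$ can be partitioned into $N$ couples with sums $c_1,\dots,c_N$.

This problem is strongly NP-hard. Numerical Matching with Target Sums (Garey & Johnson, 1979, problem SP17) is the strongly NP-hard variant in which each couple takes one number from each of two lists. To reduce it to PAIRING, add to the second list and to all targets a constant exceeding twice every input number. Two numbers from the same list can then never sum to a target.

Let $A$ be a polynomially bounded integer that exceeds every $2a_i$ and every $c_l$.

**The numbers.** Let $q\ge2$ be an integer, fixed below. By Behrend (1946), one can construct in time polynomial in $q$ a set $Q\subseteq\{0,\dots,Y-1\}$ with $|Q|=q$ and $Y=q^{1+o(1)}$, in which $x'+x''=2x$ implies $x'=x''=x$. Set $w=2AY\ge q$. For $x\in Q$, define the integers
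$$a(x,i)=w+Ax+a_i\in(w,\tfrac32w),\qquad c(x,l)=2w+2Ax+c_l\in(2w,3w).$$
Reducing modulo $A$ and then using the property of $Q$ gives
$$a(x',i)+a(x'',j)=c(x,l)\ \Longrightarrow\ a_i+a_j=c_l\ \text{ and }\ x'=x''=x.\tag{11}$$
Let $\ell=\sum_{x,i}a(x,i)=\sum_{x,l}c(x,l)$.

**The instance.** Let $R=2Nq$. Fix a bijection $\varphi:Q\times[2N]\to\mathbb Z_R$ and an injection $\psi:Q\times[N]\to\mathbb Z_R$. There are *hubs* $h_r$ and $h'_r$ for $r\in\mathbb Z_R$. For each $(b,p)\in[q]\times\mathbb Z_R$ there is a *relay* with two ports $u_{b,p}$ and $u'_{b,p}$. The relay has:

- for each $(x,i)$, an *$a$-pair* $\{h_{p-\varphi(x,i)},u_{b,p}\}$ with demand $a(x,i)$;
- for each $(x,l)$, a *$c$-pair* $\{u'_{b,p},h'_{p-\psi(x,l)}\}$ with demand $c(x,l)$;
- a *filler* $\{u_{b,p},u'_{b,p}\}$ with demand $(q-1)\ell$.

The graph is simple and bipartite, with the ports $h,u'$ on one side and $u,h'$ on the other. Every port has total demand $W=q\ell$, and every hub $h_r$ has $k=qR$ pairs. Thus every schedule that completes has total duration at least $W$ and at least $k$ slots. Set $T=W+k$.

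**If a pairing exists, then $\mathrm{OPT}\le T$.** Let $l(i)$ be the target of $a_i$. For each $(b,x,i)$, create a slot of duration $a(x,i)$. For every $p$, this slot contains the $a$-pair $(x,i)$ and the $c$-pair $(x,l(i))$ of relay $(b,p)$. It also contains the fillers of all relays $(b',p)$ with $b'\ne b$. These pairs form a matching. The $k$ slots have total duration $W$ and cover every demand exactly.

**If $\mathrm{OPT}\le T+B$ with $B=q^2/20$, then a pairing exists.** An optimal schedule has at most $k+B$ slots and total duration at most $W+B$. The *surplus* of a pair is its coverage minus its demand. The surpluses at any port are nonnegative and sum to at most $B$.

Call a slot *small* if its duration is less than $w$. The $k$ pairs of a hub $h_r$ occupy disjoint nonempty sets of slots, so at most $B$ of them occupy more than one slot. Each of the others occupies a slot that is not small. Hence there are at most $2B$ small slots.

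An $a$-pair is *good* if it occupies exactly one slot and has surplus less than $1/2$. A $c$-pair is *good* if it occupies no small slot and has surplus less than $1$. The other $a$-pairs and $c$-pairs are *bad*. Each $h_r$ has at most $B+2B$ bad pairs, and each $h'_r$ has at most $2B+B$. So there are at most $6BR$ bad pairs, and one of the $qR$ relays has at most $6B/q$ of them. Fix this relay.

Let $Z$ be the set of slots that do not contain its filler. Their total duration is at most $W+B-(q-1)\ell=\ell+B$. Every slot used by an $a$-pair or $c$-pair of the relay lies in $Z$.

Call the slots of its good $a$-pairs *regular*. They are distinct, because these pairs share a port. Their total duration is at least
$$\ell-\frac{6B}{q}\cdot\frac{3w}{2}=\ell-\frac{9Bw}{q}.$$
The other slots of $Z$ therefore have total duration at most $B+9Bw/q$. At most $B/w+9B/q\le10B/q$ of them are not small.

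A slot contains at most one $c$-pair of the relay. So all but $16B/q<q$ of its $c$-pairs are good and occupy only regular slots. Consequently, for some $x\in Q$, all $N$ of the $c$-pairs $(x,l)$ have this property.

Consider one of them. Its coverage lies in $[c(x,l),c(x,l)+1)\subseteq(2w,3w)$. A regular slot lasts more than $w$ and less than $2w$, so the pair occupies exactly two regular slots. The demands of the two corresponding $a$-pairs sum to an integer $\sigma$. Since each has surplus less than $1/2$, we get $c(x,l)-1<\sigma<c(x,l)+1$, and so $\sigma=c(x,l)$.

By (11), these $a$-pairs are $(x,i)$ and $(x,j)$ with $i\ne j$ and $a_i+a_j=c_l$. Different $c$-pairs of the relay occupy disjoint slots, so they use disjoint indices. This is a pairing.

**The gap.** We have $T\le2kw=8NAq^2Y$. Choose $q\ge(NA)^{1/\gamma}$, polynomially bounded and larger than a suitable constant depending on $\gamma$. Then $Y\le q^{1+\gamma}$, so $T\le8q^{3+2\gamma}$ and
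$$T^{2/3-\gamma}\le4q^{2-\gamma}<q^2/20=B.$$
The instance has polynomial size and polynomially bounded numbers. ∎

### A.2 Proof of Lemma 3

Let $g_1,\dots,g_m$ be the rows of the tight odd-set inequalities. For a positive integer $\theta$, set $c(\theta)=\sum_j\theta^jg_j$. The point $z/y$ maximizes $c(\theta)$ over the 1-feasible vectors.

By (F2), the dual has an optimal solution whose odd sets form a laminar family $\mathcal L_\theta$. By complementary slackness, its constraint for an edge $f$ is tight whenever $z_f>0$. Thus $c(\theta)$ lies in the span described in the lemma, with $\mathcal L=\mathcal L_\theta$.

There are finitely many laminar families, so one of them occurs for $m$ distinct values of $\theta$. The corresponding Vandermonde matrix is invertible. Hence the span for this family contains every $g_j$. ∎

### A.3 Proof of Theorem 3

**Trimming.** A schedule of length $T'>T>\alpha$ can be turned into one of length at most $T$ that carries at least a fraction $(T-\alpha)/T'$ of its traffic. To see this, fix the times at which the carried traffic is sent, and wrap the schedule around a circle of circumference $T'$. A uniformly random arc of length $T-\alpha$ contains that fraction of the traffic in expectation. The arc can be executed after one initial reconfiguration. The amount it contains is piecewise linear in its starting point, so the best arc can be found in polynomial time.

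**First statement.** Let $\alpha=1$. Cap every demand at $T$, which does not change the optimum. By trimming, it suffices to carry the optimal amount with a schedule of length $T+O(T^{2/3}\log^{2/3}(2+T))$.

If $T\ge(|E|+1)^{3/2}$, maximize $\sum_ez_e$ over $T$-feasible vectors $z\le d$, and decompose $z$ by (F1). The length is at most $T+T^{2/3}$.

Otherwise, choose $\varepsilon$ as in the proof of Theorem 2, with $T$ in place of OPT. Modify LP by allowing patterns with any residual, dropping (5), fixing the right side of (6) at $(1+20\varepsilon)T$, and minimizing the total residual. The proof of Lemma 1 without Step 4 shows that the value is at most the total residual of an optimal schedule.

Now run lines 3 and 4 of PACK with no electrical resources. The proofs of claims 1 and 3 of Lemma 2 are unchanged. The resulting schedule carries at least the optimal amount, and its length is bounded by (10) with $T$ in place of OPT.

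**Second statement.** Fix an integer $k_0$ such that the first statement gives ratio at least $0.9$ whenever $T\ge k_0\alpha$. For smaller $T$, an optimal schedule has $k\le k_0$ slots. The case $k=0$ is trivial.

Let $\eta>0$ be a small constant. Multiply the optimal durations by $1-\eta$, and round them up to multiples of $\eta(T-k\alpha)/k$. The length remains at most $T$, and at most an $\eta$ fraction of the traffic is lost. We can therefore enumerate $k$ and these durations $t_1,\dots,t_k$ among constantly many choices.

For each choice, following Schwartz et al. (2019), maximize
$$\sum_e\min\Big\{d_e,\ \sum_i\min(t_i,d_e)\,x^i_e\Big\}$$
over 1-feasible vectors $x^1,\dots,x^k$. Then sample the matchings independently, with marginals $x^i$.

Fix a pair $e$. Put $b_i=\min(t_i,d_e)/d_e$ and $\mu=\sum_ib_ix^i_e$. For numbers $\xi_i\in[0,1]$ we have $\min\{1,\sum_i\xi_i\}\ge1-\prod_i(1-\xi_i)$. So the expected fraction of $d_e$ that is carried is at least
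$$1-\prod_i(1-b_ix_e^i)\ \ge\ 1-(1-\mu/k)^k\ \ge\ \big(1-(1-1/k)^k\big)\min\{1,\mu\}.$$
The ratio is thus at least $(1-\eta)\big(1-(1-1/k_0)^{k_0}\big)$. This exceeds $1-1/\mathrm e$ for small enough $\eta$. ∎

### A.4 Proofs of Corollaries 1 and 2

**Corollary 1.** Let $T^*>\alpha$ be the optimum on $h$ switches. Concatenating the $h$ optimal schedules gives a single-switch schedule of length at most $hT^*$. Apply Theorem 2 to the single-switch instance, and cut its output into $h$ intervals of equal length. Run each interval on its own switch after one initial reconfiguration. The completion time is at most
$$T^*+\alpha+O\big(h^{-1/3}\alpha^{1/3}(T^*)^{2/3}\log^{2/3}(2+hT^*/\alpha)\big),$$
which is within the claimed bound. ∎

**Corollary 2, part 1.** Divide time into frames of length $H$. Schedule the arrivals of each frame during the next frame, using the first algorithm of Theorem 3. Hand the remainder to the electrical switch. No traffic is held for more than $2H$.

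The offline scheduler sends its optical share of a frame's arrivals within a window of length $H+\Phi$. So a schedule of length at most $H+\Phi+\alpha$ carries this share. By trimming and Theorem 3, the online algorithm carries at least a fraction
$$\frac{H-\alpha}{H+\Phi+\alpha}\Big(1-O\big((\alpha/H)^{1/3}\log^{2/3}(2+H/\alpha)\big)\Big)\ge1-\varepsilon$$
of it, for $C$ large enough. Summing over the frames proves the claim.

**Corollary 2, part 2.** Whenever the switch is free and traffic is waiting, apply Theorem 2 with accuracy $\varepsilon/2$ to all waiting traffic, and run the resulting schedule to completion. Let $\tau_j$ be the time taken by batch $j$, with $\tau_0=0$.

The traffic of batch $j+1$ arrived within an interval of length at most $\tau_j$. The offline scheduler delivers it within a window of length $\tau_j+\Phi$. Its optimal completion time at the original speed is therefore at most $\tau_j+\Phi+\alpha$. Hence
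$$(1+\varepsilon)\tau_{j+1}\le(1+\varepsilon/2)(\tau_j+\Phi+\alpha)+O\big(\alpha\,\varepsilon^{-2}\log^2(1/\varepsilon)\big).$$
For $C$ large enough, induction gives $\tau_j\le H$ for all $j$. Traffic waits for at most one batch to finish and is delivered during the next, so its latency is at most $2H$. ∎
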